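# A One-Supermartingale Proof for Sequential Elimination in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the error bound of Shahrampour, Noshad, and Tarokh for sequential elimination with a fixed budget. As printed, the bound is false: its exponent is too large by a factor of two. We prove the corrected bound, for every elimination schedule, by applying Ville's inequality once to a single supermartingale. The proof does not split the error event over rounds, active sets, or arms. It also replaces the original prefactor by $K-1$, where $K$ is the number of arms, and this is never larger. We then show that the corrected constant cannot be increased for any schedule. The same supermartingale covers the side-observation model.

## I. Introduction

In fixed-budget best-arm identification, a player spends $T$ pulls on $K$ arms and then names the arm it believes has the largest mean. A natural strategy is to work in rounds, sampling the remaining arms equally and dropping those with the lowest averages. Successive Rejects [1] is the standard example. Shahrampour, Noshad, and Tarokh [2] stated one error bound for all such strategies, whatever the lengths of the rounds and the numbers of arms dropped.

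These strategies reuse their samples, so the set of remaining arms depends on the very averages that are compared next. The usual remedy is a union bound over pairs of a round and an arm. It charges the same arm many times, and does not give the prefactor stated in [2].

### A. Our Contribution

The main theorem of [2] (Theorem 2 in the arXiv text, to which we refer throughout) cannot be proved as printed, because it fails for two Bernoulli arms. Halving its exponent does not repair its proof, which also contains an invalid conditioning step. Section VI gives a counterexample to each.

We prove the theorem with the constant $2$ in the exponent replaced by $1$, under the same hypotheses and with a prefactor that is no larger. This constant is the only respect in which we fall short of the printed statement, and no constant above $1$ is valid. For the nonlinear algorithm of [2], we obtain exactly the guarantee listed in Table I of that paper, where the factor $2$ is absent.

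The proof has two steps: **(i)** a sum of $K-1$ exponentials, defined without reference to the algorithm, is a supermartingale; **(ii)** this sum is large whenever the best arm is dropped. These replace the three nested decompositions in [2], over rounds, active sets, and arms. The only tools are Hoeffding's lemma and Markov's inequality at a stopping time.

### B. Related Work

The closest argument is that of Audibert, Bubeck, and Munos [1]. We borrow their device of drawing all rewards in advance, and their pigeonhole observation that some sufficiently poor arm is still active in each round. Their union bound gives Successive Rejects the prefactor $K(K-1)/2$. Barrier et al. [3] follow the same scheme with large-deviation estimates. Karnin et al. [4] use fresh samples in each round, which makes conditioning legitimate but changes the algorithm.

Wang et al. [5] and Khair and Komiyama [6] obtain finer exponents by comparing the best arm with all survivors jointly, at the cost of a union bound over active sets. The sub-Gaussian bounds in [6] have prefactor $2^{K-1}-1$ for an optimized schedule and $K(K-1)/2$ for Successive Rejects.

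Our probabilistic ingredients are classical. Exponential supermartingales and their maximal inequalities go back to Ville [7] and Hoeffding [8]; see [9] for a survey and [10] for a use in regret analysis. Adding such processes is the simplest case of the method of mixtures [11]. Charging each rival once for its whole trajectory is the idea behind Paulson's fixed-confidence procedure [12]. Our contribution is to combine these with the pigeonhole step of [1]. We know of no earlier valid proof of Theorem 1.

### C. Organization

Section II fixes the setting, and Section III states the main result. Section IV examines its constants, and Section V treats side observations. Section VI gives the counterexamples, and Section VII concludes. The proofs are in the Appendix (Section VIII).

## II. Preliminaries

**Notation:** We write $[K]=\{1,\ldots,K\}$ and use bold letters for random quantities.

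### A. Problem Statement

There are $K\ge2$ arms. The $t$-th pull of arm $i$ returns $\mathbf x_{i,t}\in[0,1]$. These variables are independent, and for each $i$ they are identically distributed with mean $\mu_i$. They are defined for all $t\geq1$, whether or not the pull takes place. The arms are labeled so that
$$\mu_1>\mu_2\ge\cdots\ge\mu_K,$$
and we set $\Delta_i=\mu_1-\mu_i$ and $\bar{\mathbf x}_{i,n}=\frac1n\sum_{t=1}^n\mathbf x_{i,t}$.

A *schedule* consists of reals $z_1\ge\cdots\ge z_R>0$ and positive integers $b_1,\ldots,b_R$ with sum $K-1$.

> **General Sequential Elimination [2]**
>
> **Input:** a budget $T>K$ and a schedule.
>
> Put $\mathbf G_1=[K]$, $n_0=0$, and
> $$C=\frac1{z_R}+\sum_{r=1}^R\frac{b_r}{z_r},\qquad n_r=\left\lceil\frac{T-K}{Cz_r}\right\rceil .$$
> For $r=1,\ldots,R$:
>
> 1. Pull every arm of $\mathbf G_r$ another $n_r-n_{r-1}$ times.
> 2. Form $\mathbf G_{r+1}$ by removing from $\mathbf G_r$ the $b_r$ arms with the lowest averages $\bar{\mathbf x}_{i,n_r}$, breaking ties arbitrarily.
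>
> **Output:** $\mathbf G_{R+1}$.

The sizes $g_r=|\mathbf G_r|=1+\sum_{s=r}^Rb_s$ are deterministic, and $g_{R+1}=1$. We abbreviate
$$P_e=\mathbb P(\mathbf G_{R+1}\neq\{1\}),\qquad 
\Lambda=\frac{T-K}{C}\min_{r\in[R]}\frac{\Delta_{g_{r+1}+1}^2}{z_r}.$$
By the definition of $n_r$,
$$n_r\Delta_{g_{r+1}+1}^2\ge\Lambda\qquad\text{for all } r\in[R].\tag{1}$$

### B. Previous Performance Guarantees and Our Result

In this notation, the main theorem of [2] asserts
$$P_e\le R\max_{r}\{b_r\}\,e^{-2\Lambda}.\tag{2}$$
Table I compares it with the valid bounds.

**Table I.** Bounds on $P_e$.

| Analysis | Any schedule | One arm dropped per round |
|---|---|---|
| Union bound in the manner of [1] | $\sum_r(K-g_{r+1})\,e^{-\Lambda}$ | $\frac{K(K-1)}2e^{-\Lambda}$ |
| Printed in [2] (false) | $R\max_r\{b_r\}\,e^{-2\Lambda}$ | $(K-1)e^{-2\Lambda}$ |
| This paper | $(K-1)e^{-\Lambda}$ | $(K-1)e^{-\Lambda}$ |

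## III. Sequential Elimination Through One Supermartingale

**Theorem 1.** *For every schedule, every budget $T>K$, and every tie-breaking rule, General Sequential Elimination satisfies*
$$P_e\le(K-1)\exp\left(-\frac{T-K}{C}\min_{r\in[R]}\frac{\Delta_{g_{r+1}+1}^2}{z_r}\right)\le R\max_r\{b_r\}\,e^{-\Lambda}.$$

The proof follows the process
$$\mathbf W_n=\sum_{i=2}^K\exp\left(n\Delta_i^2+2\Delta_i\sum_{t=1}^n(\mathbf x_{i,t}-\mathbf x_{1,t})\right),\qquad n\ge0.\tag{3}$$
The sum includes arms that have already been dropped. Its law therefore does not depend on the decisions of the algorithm, and the reuse of samples needs no treatment.

Nonlinear Sequential Elimination [2] is the schedule $R=K-1$, $b_r=1$, $z_r=(K-r+1)^p$, where $p>0$. Its guarantee is expressed through
$$H(p)=\max_{i\ne1}\frac{i^p}{\Delta_i^2},\qquad C_p=2^{-p}+\sum_{j=2}^Kj^{-p}.$$

**Proposition 2.** *Nonlinear Sequential Elimination satisfies*
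$$P_e\le(K-1)\exp\left(-\frac{T-K}{C_pH(p)}\right).$$

For $p=1$, this is the bound of [1] for Successive Rejects with $K(K-1)/2$ reduced to $K-1$. The comparisons between regimes in [2] involve only the order of $C_pH(p)$, so the correction does not affect them.

## IV. The Constants in Several Reward Regimes

Theorem 1 leaves no room in the constant of the exponent, or in the power of $K$ in the prefactor.

**Proposition 3.** *The following hold for every tie-breaking rule.*

*(i) Fix any $K\ge2$, any schedule, and any $c>1$. There are Bernoulli arms for which $e^{c\Lambda}P_e\to\infty$ as $T\to\infty$.*

*(ii) Fix $\gamma<1$. The ratio $P_e/(K^\gamma e^{-\Lambda})$ is unbounded over $K$, $T$, and Bernoulli arms, even when $R=1$.*

By part (i), inequality (2) fails for every schedule, and no prefactor independent of $T$ can restore it. The printed constant does hold when the rewards are less noisy.

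**Proposition 4.** *Suppose that, for some $\sigma>0$, we have $\mathbb E\,e^{\lambda(\mathbf x_{i,t}-\mu_i)}\le e^{\lambda^2\sigma^2/2}$ for all $i$ and all real $\lambda$. Then $P_e\le(K-1)e^{-\Lambda/(4\sigma^2)}$. In particular, (2) holds if the rewards of each arm lie in an interval of length $1/\sqrt2$.*

## V. Side Observations

In the side-observation model of [2], the arms are partitioned into $M$ nonempty blocks. One pull of a block reveals a reward from each of its arms. Given $T>M$ and $z_1\ge\cdots\ge z_M>0$, Sequential Block Elimination sets
$$C'=\sum_{r=1}^M\frac1{z_r},\qquad n_r=\left\lceil\frac{T-M}{C'z_r}\right\rceil .$$
In round $r$, it brings every remaining block to $n_r$ pulls. If $r<M$, it then drops the block whose highest average is lowest. In round $M$, it returns the arm $\mathbf J$ with the highest average in the last block.

**Theorem 5.** *With the convention $\Delta_1:=\Delta_2$,*
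$$\mathbb P(\mathbf J\ne1)\le(K-1)\exp\left(-\frac{T-M}{C'}\min_{r\in[M]}\frac{\Delta_{M+1-r}^2}{z_r}\right).$$

Theorem 6 of [2] has the prefactor $VM\ge K$, where $V$ is the largest block size. It also has the extra factor $2$ in the exponent, which Example 1 rules out.

## VI. Numerical Examples

**Example 1 (the printed bound).** Take two Bernoulli arms with means $3/4$ and $1/4$, and let $R=1$ and $T=42$. Then $n_1=20$ and $\Lambda=5$, so (2) claims $P_e\le e^{-10}<4.6\times10^{-5}$.

The variable $\sum_{t=1}^{20}(\mathbf x_{2,t}+1-\mathbf x_{1,t})$ is Binomial$(40,1/4)$, and arm 2 is strictly ahead when it equals $21$. Hence
$$P_e\ge\binom{40}{21}\frac{3^{19}}{4^{40}}>1.2\times10^{-4}.$$
The extra factor in [2] comes from treating a difference of two averages as a single average of $[0,1]$-valued variables. Placing the same two arms in one block with $T=21$ also refutes Theorem 6 of [2], which would give $2e^{-10}<9.2\times10^{-5}$.

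**Example 2 (the conditioning step).** The proof in [2] uses the inequality
$$\mathbb P\big(\text{arm 1 is dropped in round } r\mid\mathbf G_r=[g_r]\big)\le b_r\exp\big(-2n_r\Delta_{g_{r+1}+1}^2\big).$$
Take $K=3$, $T=8$, $(b_1,b_2)=(1,1)$, and $(z_1,z_2)=(2,1)$, so that $(n_1,n_2)=(1,2)$. Let arms 1 and 3 always pay $0.4$ and $0.1$, and let arm 2 be Bernoulli with mean $0.2$.

Then $\mathbf G_2=\{1,2\}$ exactly when $\mathbf x_{2,1}=1$. In that case $\bar{\mathbf x}_{2,2}\ge0.5$, so arm 1 is dropped in round 2 with conditional probability one. The inequality thus fails with any positive constant in place of $2$.

## VII. Conclusion

The error bound for sequential elimination follows from one supermartingale and one pigeonhole step. The argument gives the prefactor $K-1$ and the best possible constant in the exponent, which is half the one printed in [2]. It would be interesting to know whether the finer exponents of [5], [6] also hold with a prefactor polynomial in $K$.

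## VIII. Appendix

**Fact 1** (Hoeffding's lemma [8]). *If $\mathbf x$ lies in an interval of length $\ell$, then $\mathbb E\,e^{\lambda\mathbf x}\le e^{\lambda\mathbb E\mathbf x+\lambda^2\ell^2/8}$ for all real $\lambda$.*

**Fact 2** (Ville's inequality [7]). *If $\mathbf W_0,\ldots,\mathbf W_N$ is a nonnegative supermartingale and $a>0$, then $\mathbb P(\max_{n\le N}\mathbf W_n\ge a)\le\mathbb E\mathbf W_0/a$.*

Fact 2 is Markov's inequality for the process stopped when it first reaches or exceeds $a$.

### Proof of Theorem 1

Let $\mathbf W_n$ be as in (3). From time $n-1$ to time $n$, its $i$-th term is multiplied by $\exp\big(\Delta_i^2+2\Delta_i(\mathbf x_{i,n}-\mathbf x_{1,n})\big)$. This factor is independent of $\{\mathbf x_{j,t}:j\in[K],\,t<n\}$. By Fact 1 and the independence of the two arms, its mean is at most
$$e^{\Delta_i^2}\cdot e^{2\Delta_i\mu_i+\Delta_i^2/2}\cdot e^{-2\Delta_i\mu_1+\Delta_i^2/2}=1.$$
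So $\mathbf W_n$ is a nonnegative supermartingale with $\mathbf W_0=K-1$.

Suppose arm 1 is dropped in round $r$. The $g_{r+1}$ survivors lie in $\{2,\ldots,K\}$, so one of them has index $i\ge g_{r+1}+1$. This arm was kept while arm 1 was not, so $\bar{\mathbf x}_{i,n_r}\ge\bar{\mathbf x}_{1,n_r}$. Keeping only its term in (3) and using (1),
$$\mathbf W_{n_r}\ge e^{n_r\Delta_i^2}\ge e^{\Lambda}.$$
Fact 2 now gives
$$P_e\le\mathbb P\Big(\max_{n\le n_R}\mathbf W_n\ge e^\Lambda\Big)\le(K-1)e^{-\Lambda}.$$
Finally, $K-1=\sum_rb_r\le R\max_r\{b_r\}$. ∎

### Proof of Proposition 2

For this schedule, $C=C_p$, and $g_{r+1}+1=K-r+1$ runs over $2,\ldots,K$. Hence $\Lambda=(T-K)/(C_pH(p))$, and Theorem 1 applies. ∎

### Proof of Proposition 3

Let $0<\delta<1$, and let arm 1 be Bernoulli with mean $(1+\delta)/2$. Call a Bernoulli arm with mean $(1-\delta)/2$ a *rival*. Let $q_n$ be the probability that a rival's average over $n$ pulls exceeds $1/2$. By symmetry, $q_n=\mathbb P(\bar{\mathbf x}_{1,n}<1/2)$ as well.

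The Binomial$(n,(1-\delta)/2)$ probabilities decrease beyond $n/2$. So $q_n$ lies between the probability of the value $\lfloor n/2\rfloor+1$ and $n$ times that probability. Stirling's formula then gives the classical estimate
$$q_n=e^{-nI+o(n)},\qquad I=-\tfrac12\log(1-\delta^2).\tag{4}$$
Note that $2I/\delta^2\to1$ as $\delta\to0$.

*(i)* We use two close arms and make the others much worse, as in the Gaussian lower bounds of [6]. Let arm 2 be a rival, and let arms $3,\ldots,K$ always pay $0$. Fix $\delta$ so small that $2I<c\delta^2$ and $\delta^2/z_R\le1/(4z_1)$. For $r<R$ we have $g_{r+1}+1\ge3$, and so $\Delta_{g_{r+1}+1}>1/2$. The minimum defining $\Lambda$ is therefore attained at $r=R$. Writing $n=n_R$, we get $\Lambda\ge(n-1)\delta^2$.

Consider the event
$$\mathbf x_{2,1}=1,\qquad\bar{\mathbf x}_{2,n}>\tfrac12>\bar{\mathbf x}_{1,n}.$$
Given $\bar{\mathbf x}_{2,n}$, the first reward of arm 2 equals $1$ with probability $\bar{\mathbf x}_{2,n}$. The event thus has probability at least $q_n^2/2$.

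On this event, the average of arm 2 is always positive, so only arm 1 can match or exceed it. Each round before the last keeps at least two arms, and hence keeps arm 2. Since $\bar{\mathbf x}_{2,n}>\bar{\mathbf x}_{1,n}$, arm 1 is not the output. By (4),
$$e^{c\Lambda}P_e\ge\exp\big(n(c\delta^2-2I)+o(n)\big)\to\infty\qquad\text{as }T\to\infty.$$

*(ii)* Fix $\delta$ so small that $(1+\gamma)I<\delta^2$. For each $n$, take $K=1+\lceil1/q_n\rceil$ and let all arms other than arm 1 be rivals. Take $R=1$ and $T=K(n+1)$, so that $n_1=n$ and $\Lambda=n\delta^2$.

The algorithm errs if arm 1 averages below $1/2$ and some rival averages above $1/2$. Thus
$$P_e\ge q_n\big(1-(1-q_n)^{K-1}\big)\ge(1-e^{-1})\,q_n.$$
By (4), $K=e^{nI+o(n)}$, and so
$$K^{-\gamma}e^{\Lambda}P_e\ge\exp\big(n(\delta^2-(1+\gamma)I)+o(n)\big)\to\infty$$
as $n\to\infty$. ∎

### Proof of Proposition 4

Divide each exponent in (3) by $4\sigma^2$. By the hypothesis with $\lambda=\pm\Delta_i/(2\sigma^2)$, the one-step factor of the $i$-th term has mean at most
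$$\exp\left(\frac{\Delta_i^2}{4\sigma^2}-\frac{\Delta_i^2}{2\sigma^2}+\frac{\Delta_i^2}{4\sigma^2}\right)=1.$$
The proof of Theorem 1 now applies with the threshold $e^{\Lambda/(4\sigma^2)}$. For intervals of length $1/\sqrt2$, Fact 1 allows $\sigma^2=1/8$. ∎

### Proof of Theorem 5

Put $L=\min_{r\in[M]}n_r\Delta_{M+1-r}^2$, and use the same supermartingale (3).

Suppose the block of arm 1 is dropped in round $r<M$. Each of the $M-r$ surviving blocks contains an arm whose average is at least $\bar{\mathbf x}_{1,n_r}$. These arms are distinct and differ from arm 1, so one has index at least $M+1-r$. Its term gives $\mathbf W_{n_r}\ge e^L$.

If instead that block reaches round $M$ and $\mathbf J\ne1$, the term of arm $\mathbf J$ gives $\mathbf W_{n_M}\ge e^{n_M\Delta_2^2}\ge e^L$.

By Fact 2, $\mathbb P(\mathbf J\ne1)\le(K-1)e^{-L}$. The claim follows from $n_r\ge(T-M)/(C'z_r)$. ∎
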